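# Polynomial Lower Bounds for Prescribed Performance Distance-Based Formation Control under Range Errors and a Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how narrow the steady-state performance bounds of a minimally and infinitesimally rigid formation of $n$ single integrators can be. Disturbances have size at most $1$, inputs have size at most $\mu\ge1$, and measured distances carry time-varying errors of size at most $\varepsilon$. The results concern the limit $\varepsilon\to0$, with the formation and a positive bound on the bearing errors held fixed. We construct planar formations with bounded degrees, comparable edge lengths and nondegenerate vertex additions on which no causal controller, even a centralized one, can guarantee distance errors below $c\,\varepsilon n^{1/4}/\sqrt{\ln 2\mu}$. For nearly degenerate formations that depend on $\mu$, the bound rises to $c\,\varepsilon\sqrt{n/\ln n}$. For $\mu=n^3$, large $n$, and small bearing and initial errors, a centralized controller shows that both exponents are optimal. On the first family, memoryless edgewise laws that respect a polynomial speed limit amplify range errors by a factor exponential in $\sqrt n$. The standard prescribed performance law has this edgewise form.

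## 1. Introduction

In distance-based formation control, agents maintain a shape by regulating the edge lengths of a rigid graph [1,2]. Prescribed performance control [3] confines the errors to bounds chosen by the designer. Mehdifar, Bechlioulis, Hashemzadeh and Baradarannia [4] combined the two for minimally and infinitesimally rigid formations of disturbed single integrators. Their steady-state bounds can be made arbitrarily narrow, whatever the number of agents. Higher-order agents were treated recently in [5]. These results assume exact measurements and set no limit on the inputs in advance. The authors of [4] end by asking whether their approach, or a modification of it, can handle distance mismatches.

Constant mismatches are well studied. They distort a formation and set it in motion [6], and local estimators can compensate for them [7]. The general theory in [8] explicitly leaves out noise and drifting biases. Input limits in funnel control have been studied separately, for example in [9]. When time-varying range errors and input limits occur together, one might hope that a good controller still achieves bounds of the order of the sensor accuracy, uniformly in the size of the formation.

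Size-dependent limitations are known for linear local feedback [10]. For neighbor errors of single integrators under arbitrary controllers, the closest results we know come from gradient clock synchronization, which is a one-dimensional formation problem. Fan and Lynch [11] proved that neighbor errors must grow with the diameter of the network. Lenzen, Locher and Wattenhofer [12] showed that the optimal growth is logarithmic, and [13] refines this for slowly varying errors.

In this paper, we show that for rigid formations the unavoidable amplification of small range errors can be a power of $n$. There are four contributions.

- On a planar lattice formation with bounded geometry, every controller has amplification at least $c\,n^{1/4}/\sqrt{\ln2\mu}$, where $\mu$ is the ratio of the input bound to the disturbance bound (Theorem 1).
- On nearly degenerate formations, chosen according to $\mu$, the amplification is at least $c\sqrt{n/\ln n}$ (Theorem 2).
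- For $\mu=n^3$ and large $n$, a centralized controller, valid for small bearing and initial errors, matches both worst cases up to a factor $O(\ln n)$ (Theorem 3).
- On the lattice, laws with the edgewise structure of [4] that respect the speed limit have amplification at least $c\,2^{\sqrt n/8}/(n\mu)-1$ (Theorem 4).

Amplification is measured as the range accuracy $\varepsilon$ tends to zero at a fixed positive bearing accuracy. The lower bounds also hold with exact bearings for controllers that use them only to direct equal and opposite inputs along the edges.

Several ideas are borrowed. Hiding a displacement behind measurement errors on successively shorter time scales is the method of [11,12]. The use of orthogonality follows the Hadamard lower bound in discrepancy theory [14]. Exponentially growing modes of isostatic lattices are familiar in physics [15], and the potential in our controller is standard in online learning [16]. The new point is that a rigid formation can carry polynomially many nearly orthogonal modes that load the same edges but have widely separated time scales.

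Sections 2 and 3 give the preliminaries and the problem. Sections 4 and 5 prove the general lower bounds. Section 6 designs the controller and compares it with edgewise laws, and Section 7 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the largest absolute entry. For $x=\mathrm{col}(x_i)$ with $x_i\in\mathbb R^m$, we put $\|x\|_{\max}=\max_i\|x_i\|$. The pseudoinverse of $B$ is $B^+$. The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\varepsilon)$ and similar terms may depend on the formation and on other fixed parameters.

## 2. Preliminaries

### 2.1 Graphs and Rigidity

Let $\mathcal F^*=(\mathcal G,q^*)$ be a framework in $\mathbb R^m$, $m\in\{2,3\}$, with $n>m$ vertices and $l$ edges of lengths $d_{ij}>0$. For a configuration $q$, the distance error and the bearing of an edge are
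$$e_{ij}(q)=\|q_i-q_j\|-d_{ij},\qquad b_{ij}(q)=\frac{q_i-q_j}{\|q_i-q_j\|}.$$
The Jacobian $B(q)$ of $e=\mathrm{col}(e_{ij})$ is the normalized rigidity matrix, so $(B(q)x)_{ij}=b_{ij}^T(x_i-x_j)$. We write $B=B(q^*)$.

Throughout, $\mathcal F^*$ is minimally and infinitesimally rigid, that is, $\operatorname{rank}B=l=mn-m(m+1)/2$. The kernel of $B$ then consists of the infinitesimal rigid motions, and its singular values $\sigma_1,\dots,\sigma_l$ have a minimum $\sigma_{\min}>0$. The set of configurations congruent to $q^*$ is $\mathrm{Iso}(\mathcal F^*)$.

**Definition 1.** Let $0<\gamma\le1$. A framework is *$\gamma$-regular* if its vertices can be ordered so that vertex $i$ has exactly $\min\{i-1,m\}$ earlier neighbors, and the bearings to them span a parallelotope of volume at least $\gamma$.

This is a quantitative form of the Henneberg construction by vertex additions [2]. In the plane, it says that the two edges of each new vertex meet at an angle whose sine is at least $\gamma$.

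### 2.2 Technical Lemmas

**Lemma 1.** There are $r_0,C_0>0$, depending on $\mathcal F^*$, such that $\mathrm{dist}(q,\mathrm{Iso}(\mathcal F^*))\le C_0\|e(q)\|_\infty$ on $\mathcal U=\{q:\mathrm{dist}(q,\mathrm{Iso}(\mathcal F^*))\le r_0\}$.

*Proof.* If $q'$ is a nearest point of $\mathrm{Iso}(\mathcal F^*)$, then $q-q'$ is orthogonal to $\ker B(q')$. Hence $\|e(q)\|\ge\sigma_{\min}\|q-q'\|-O(\|q-q'\|^2)$. ∎

Let $S$ be the number of intervals $(2^{j-1},2^j]$, $j\in\mathbb Z$, that contain a singular value of $B$. We call $S$ the *number of scales*. Clearly $S\le l\le3n$.

**Lemma 2.** A $\gamma$-regular framework is minimally and infinitesimally rigid, and
$$S\le2+2\sqrt{n\,(6+\log_2(1/\gamma))}.$$

*Proof.* The edge count is $l=mn-m(m+1)/2$. For each vertex, choose an orthonormal basis of the span of its bearings to earlier neighbors. These bases form a matrix $W$ with $l$ orthonormal columns, and $BW$ is block triangular with $|\det BW|\ge\gamma^n$. Since $BB^T\succeq BWW^TB^T$, the matrix $B$ has full row rank and $\prod_i\sigma_i\ge\gamma^n$.

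Also $\sum_i\sigma_i^2=2l$ and $\log_2\sigma\le\sigma^2/2$. Therefore
$$\sum_i|\log_2\sigma_i|\le2l+n\log_2(1/\gamma).$$
Taking one singular value from each occupied interval shows that the left side is at least the sum of the first $S$ terms of $0,0,1,1,2,2,\dots$. For $S\ge2$ this sum is at least $(S-2)^2/4$. ∎

For $\eta>0$, define on $\mathbb R^l$
$$\Phi(x)=\eta^{-1}\ln\sum_{i=1}^l2\cosh(\eta x_i).$$
This function is strictly convex, and $\Phi(x)\ge\|x\|_\infty$. Differentiation shows that it is $1$-Lipschitz for $\|\cdot\|_\infty$ and that $v^T\nabla^2\Phi\,v\le\eta\|v\|_\infty^2$.

**Lemma 3.** Let $\|w-y\|_\infty\le\varepsilon$, and let $p$ minimize $\Phi(y-\cdot)$ on an affine subspace $\mathcal A$. Then $\Phi(w-p)\le\Phi(w-p')+\eta\varepsilon^2/2$ for every $p'\in\mathcal A$.

*Proof.* The gradient $v=\nabla\Phi(y-p)$ is orthogonal to $p-p'$. The Hessian bound and convexity give, respectively,
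$$\Phi(w-p)\le\Phi(y-p)+v^T(w-y)+\eta\varepsilon^2/2,\qquad \Phi(w-p')\ge\Phi(y-p)+v^T(w-y).$$
Subtracting proves the claim. ∎

## 3. Problem Statement

As in [4], the agents obey
$$\dot q_i=u_i+\delta_i(t),\qquad i=1,\dots,n. \tag{1}$$
Time is scaled so that $\|\delta\|_{\max}\le1$. A speed limit $\mu\ge1$ is given.

***Measurements:*** Each edge provides a range reading $y_{ij}$ and a bearing reading $\hat b_{ij}$ with
$$|y_{ij}-e_{ij}|\le\varepsilon,\qquad\|\hat b_{ij}-b_{ij}\|\le\beta. \tag{2}$$
Both endpoints share these readings, and all agents share a coordinate frame. These conventions only make control easier. All signals are piecewise continuous and right-continuous. Disturbances and errors within the stated bounds are called *admissible*.

***Controllers:*** A controller is any rule that determines $u(t)$ from all readings on $[0,t]$. It may depend on $\mathcal F^*,\mu,\varepsilon,\beta$. We also consider two classes that use exact bearings.

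A *range-driven* controller has the form $u=-B(q)^Tg$, where $g(t)\in\mathbb R^l$ is determined by all range readings on $[0,t]$. It is *edgewise* if
$$u_i=-\sum_{j\in\mathcal N_i}g_{ij}(t,y_{ij}(t))\,b_{ij}(q), \tag{3}$$
where $\mathcal N_i$ is the neighbor set, and each $g_{ij}=g_{ji}$ is continuous on an open domain and locally Lipschitz in its second argument. The law of [4], evaluated at the measured distances $d_{ij}+y_{ij}$, is edgewise.

***Control Objective:*** An *execution* is a closed-loop solution on an interval $[0,T)$ under admissible disturbances and errors. A controller *holds width $\rho$* if there are an initial configuration and a time $t_0$ with the following two properties.

1. Executions from that configuration exist, and each can be continued for all time under any admissible continuation of the disturbances and errors.
2. Every such execution satisfies
$$\|u(t)\|_{\max}\le\mu,\qquad q(t)\in\mathcal U,\qquad\|e(t)\|_\infty\le\rho\qquad(t\ge t_0). \tag{4}$$

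Thus only steady-state performance near the desired shape is required. Let $\rho^*(\varepsilon,\beta)$ be the infimum of the widths that can be held. The *noise gain* is
$$\Gamma=\inf_{\beta>0}\ \liminf_{\varepsilon\to0}\ \rho^*(\varepsilon,\beta)/\varepsilon .$$
The same lower limit over range-driven controllers is denoted by $\Gamma_{\rm rd}$, and over edgewise controllers by $\Gamma_{\rm ew}$.

## 4. Formation Design and Lower Bound Analysis

The next lemma reduces the lower bound to linear algebra. Each $h_k$ is a displacement that changes the edge lengths only slightly, and $\omega_k$ detects it in the distance errors.

**Lemma 4.** Let $\omega_1,\dots,\omega_K$ be linear functionals on $\mathbb R^l$, and let $h_1,\dots,h_K\in\mathbb R^{mn}$. Put $\lambda_k=\max\{|\omega_k(Bx)|:\|x\|_{\max}\le1\}$. Suppose that, for some $A>0$:

- (H1) $\omega_k(Bh_k)=1$ and $\|Bh_k\|_\infty\le A$ for all $k$;
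- (H2) $\sum_k\omega_k(e)^2\le A^2\|e\|_\infty^2$ for all $e\in\mathbb R^l$;
- (H3) $\lambda_k\sum_{j>k}\|h_j\|_{\max}\le1/(8\mu)$ for all $k$.

Then $\min\{\Gamma,\Gamma_{\rm rd}\}\ge\sqrt K/(4A^2)$.

*Proof.* Replace $h_k$ by $h_k/A$ and $\omega_k$ by $A\omega_k$. Then $\|Bh_k\|_\infty\le1$, (H2) holds with $A^4$ in place of $A^2$, and (H3) is unchanged.

Fix $\beta>0$, let $\varepsilon$ be small, and suppose that a controller holds a width $\rho\le\varepsilon\sqrt K/(4A^2)$. Run it without disturbances or errors until $t_0$. By Lemma 1, $q(t_0)$ is within $O(\varepsilon)$ of a congruent copy of $q^*$. We may take this copy as $q^*$, transforming the $h_k$ with it.

Set $t_k=t_{k-1}+\varepsilon\|h_k\|_{\max}$. Since $\|\dot q\|_{\max}\le2\mu$, every continuation satisfies
$$q(t)-q^*=O(\varepsilon),\qquad e(t)=B(q(t)-q^*)+O(\varepsilon^2)\qquad(t_0\le t\le t_K). \tag{5}$$

Suppose an execution has been chosen up to $t_{k-1}$. Continue it to $t_k$ without disturbances or errors, and call the trajectory $q^0$ and its input $u^0$. On $[t_{k-1},t_k]$ define
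$$q^\pm(t)=q^0(t)\pm\frac{t-t_{k-1}}{2\|h_k\|_{\max}}\,h_k .$$
These trajectories solve (1) with input $u^0$ and a disturbance of size $1/2$. Their edge lengths differ from those of $q^0$ by at most $\varepsilon/2+O(\varepsilon^2)\le\varepsilon$. Their bearings differ by $O(\varepsilon)\le\beta$. The readings of $q^0$ are therefore admissible for both, so both are executions of the controller.

For a range-driven controller, the same range readings produce the same $g$. Moreover $g=O(1)$, because $u^0$ is bounded and $B(q^0)$ is close to $B$. The inputs along $q^\pm$ thus differ from $u^0$ by $O(\varepsilon)$. The unused half of the disturbance cancels this difference, so $q^\pm$ are executions in this case too.

Since $\omega_k(B(q^+(t_k)-q^-(t_k)))=\varepsilon$, one of the two executions satisfies
$$|\omega_k(B(q(t_k)-q^*))|\ge\varepsilon/2 .$$
Keep it and pass to the next stage. By (H3), all later stages together change this quantity by at most $2\mu\lambda_k(t_K-t_k)\le\varepsilon/4$.

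By (5), the final execution has $|\omega_k(e(t_K))|\ge\varepsilon/4-O(\varepsilon^2)$ for every $k$ simultaneously. Now (H2) yields $A^2\rho\ge\sqrt K(\varepsilon/4-O(\varepsilon^2))$. ∎

### 4.1 The Ring Formation

Let $M$ be a large integer, and set $N=16M$ and $\tau=\pi/N$. Put $\alpha_r=\pi/6$ for odd $r$ and $\alpha_r=\pi/3$ for even $r$. Define radii
$$R_0=N,\qquad R_r=R_{r-1}\frac{\sin\alpha_r}{\sin(\alpha_r-\tau)}.$$
The agents are the pairs $(r,j)$ with $0\le r\le2M+1$, $j\in\mathbb Z/2N\mathbb Z$ and $j\equiv r\pmod2$. Agent $(r,j)$ is placed at $R_r\exp(\mathrm ij\tau)$. There are $n=32M(M+1)$ agents.

We first define a symmetric graph $\bar{\mathcal G}$ with $2n$ edges.

- For $r\ge1$, *layer $r$* joins each $(r-1,j)$ to $(r,j+1)$ and $(r,j-1)$.
- In rings $0$ and $1$, consecutive agents are joined.

The agents of rings $0$ and $1$ are identified by $j\in\{0,\dots,2N-1\}$ alone, and among them $j$ is adjacent to $j\pm1$ and $j\pm2$. Delete the three edges $\{2N-2,0\}$, $\{2N-1,0\}$ and $\{2N-1,1\}$. The resulting framework is the *ring formation* $\mathcal R_M$.

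By the law of sines, an edge of layer $r$ makes the angle $\alpha_r$ with the radial direction at its inner end, and the angle $\alpha_r-\tau$ at its outer end. Order the two inner rings by $j$, and then add the other rings one at a time. The inner agents form a strip of nearly equilateral triangles. Each later agent is attached by two edges that meet at the angle $2\alpha_r-2\tau$. Hence $\mathcal R_M$ is $1/2$-regular for large $M$.

All degrees are at most $6$. Since $1+c\tau\le R_r/R_{r-1}\le1+C\tau$, all radii lie in $[N,CN]$. Consequently, every edge has length at most $C$, and any two agents are at distance at least $c$.

### 4.2 Transformed Error System

Let $\bar B$ be the normalized rigidity matrix of $\bar{\mathcal G}$ at these positions.

**Lemma 5.** For large $M$ and each integer $k\in[6M,7M]$, there are a number $\Lambda_k\ge2$, a linear map $\Omega_k:\mathbb R^{2n}\to\mathbb C$ on edge vectors, and displacements $X_k(z)$, $z\in\mathbb C$, such that:

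- (a) $|\Omega_k(\bar Bx)|\le C\Lambda_k^{-M}\|x\|_{\max}$;
- (b) $\sum_k|\Omega_k(e)|^2\le C\|e\|_\infty^2$;
- (c) $\|X_k(z)\|_{\max}\le C\Lambda_k^M|z|$ and $\|\bar BX_k(z)\|_\infty\le C|z|$;
- (d) $\Omega_{k'}(\bar BX_k(z))$ equals $z$ if $k'=k$, and $0$ otherwise;
- (e) $(\Lambda_{k+1}/\Lambda_k)^M\ge\exp(c)$ for $k<7M$.

*Proof.* Put $\theta=k\tau\in[3\pi/8,7\pi/16]$. For a sequence $a_j$ indexed by one parity class of $\mathbb Z/2N\mathbb Z$, let $\hat a=N^{-1}\sum_ja_j\exp(-\mathrm i\theta j)$. Write a displacement in radial and tangential components, and set
$$\hat x_r=(\hat x_r^{\rm rad},\ \mathrm i\,\hat x_r^{\rm tan})^T .$$

Let $e=\bar Bx$. The edge from $(r-1,j)$ to $(r,j\pm1)$ has the entry
$$e^\pm_{r,j}=\cos(\alpha_r-\tau)\,x^{\rm rad}_{r,j\pm1}\pm\sin(\alpha_r-\tau)\,x^{\rm tan}_{r,j\pm1}-\cos\alpha_r\,x^{\rm rad}_{r-1,j}\mp\sin\alpha_r\,x^{\rm tan}_{r-1,j}.$$
With $D(\alpha)=\mathrm{diag}(\cos\alpha,\sin\alpha)$ and $J=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}$, this transforms into
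$$JD(\alpha_r-\tau)\hat x_r-D(\alpha_r)\hat x_{r-1}=\frac12\begin{pmatrix}\hat e_r^++\hat e_r^-\\ \mathrm i(\hat e_r^+-\hat e_r^-)\end{pmatrix}. \tag{6}$$
For $r=0,1$, let $e^\circ_{r,j}$ be the entry of the edge from $(r,j-1)$ to $(r,j+1)$. In the same way,
$$\hat e^\circ_r=2(\sin\tau\cos\theta,\ \cos\tau\sin\theta)\,\hat x_r. \tag{7}$$

Collect $\hat e_0^\circ,\hat e_1^\circ,\hat e_1^\pm$ in $\hat e^{(0)}\in\mathbb C^4$. For $1\le p\le M$, collect $\hat e_{2p}^\pm,\hat e_{2p+1}^\pm$ in $\hat e^{(p)}\in\mathbb C^4$.

We now treat $\theta$ and $\tau$ as independent parameters. At $\tau=0$, the map $(\hat x_0,\hat x_1)\mapsto\hat e^{(0)}$ is invertible. Indeed, on its kernel, (7) makes both tangential components vanish. The second row of (6) then gives $\hat x_1^{\rm rad}=0$, and the first gives $\hat x_0^{\rm rad}=0$. By compactness, the inverse is uniformly bounded for small $\tau$. Applying (6) twice, we obtain
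$$\hat x_1=L_0\hat e^{(0)},\qquad\hat x_{2p+1}=T\hat x_{2p-1}+L_p\hat e^{(p)},\qquad\|L_p\|\le C, \tag{8}$$
where
$$T=D(\tfrac\pi6-\tau)^{-1}J^{-1}D(\tfrac\pi6)\,D(\tfrac\pi3-\tau)^{-1}J^{-1}D(\tfrac\pi3).$$

At $\tau=0$, the matrix $T$ is similar to $J^{-1}G^{-1}J^{-1}G$ with $G=\mathrm{diag}(1/\sqrt3,\sqrt3)$. Hence
$$\det T=1,\qquad\operatorname{tr}T=2-\tfrac{16}3\sin^2\theta<-\tfrac52 .$$
So $T$ has a simple eigenvalue $-\Lambda$ with $\Lambda>2$, and $\partial_\theta\Lambda>0$ on our interval. For small $\tau$, uniformly in $\theta$, this eigenvalue remains real and simple, with $\Lambda\ge2$ and $\partial_\theta\ln\Lambda\ge c$. It has uniformly bounded left and right eigenvectors $f,v$ with $fv=1$. Let $\Lambda_k$ be the value of $\Lambda$ at $\theta=k\tau$. Since $M\tau=\pi/16$, (e) follows.

For an arbitrary edge vector $e$, define
$$\Omega_k(e)=\sum_{p=0}^M(-\Lambda_k)^{-p}fL_p\hat e^{(p)} .$$
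Iterating (8) gives
$$\Omega_k(\bar Bx)=(-\Lambda_k)^{-M}f\hat x_{2M+1}, \tag{9}$$
which proves (a). Parseval's identity gives $\sum_k\|\hat e^{(p)}\|^2\le4\|e\|_\infty^2$ for each $p$. Since $|\Omega_k(e)|\le C\sum_p2^{-p}\|\hat e^{(p)}\|$, Minkowski's inequality proves (b).

Finally, prescribe $\hat x_0=0$ and $\hat x_1=zv$, and determine $\hat x_r$ for $r\ge2$ from (6) with zero right side. Then $\hat x_{2p+1}=(-\Lambda_k)^pzv$. Let $X_k(z)$ have the components
$$x_{r,j}^{\rm rad}=2\operatorname{Re}\big(\hat x_r^{\rm rad}\exp(\mathrm i\theta j)\big),\qquad x_{r,j}^{\rm tan}=2\operatorname{Re}\big(\hat x_r^{\rm tan}\exp(\mathrm i\theta j)\big).$$
No sum or nonzero difference of two integers in $[6M,7M]$ is divisible by $N$. This field therefore has the prescribed transform at $k$, and zero transform at every other $k'$ in that range. Moreover, $\bar BX_k(z)$ vanishes on all layers $r\ge2$. This proves (c), and (9) proves (d). ∎

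### 4.3 Main Result

**Theorem 1.** For all sufficiently large $M$ and every $\mu\ge1$, the ring formation $\mathcal R_M$ with $n=32M(M+1)$ agents satisfies
$$\min\{\Gamma,\Gamma_{\rm rd}\}\ \ge\ \frac{c\,n^{1/4}}{\sqrt{\ln2\mu}} .$$

*Proof.* We select separated frequencies, account for the three deleted edges, and apply Lemma 4.

*Phase I.* Let $d=\lceil C_1\ln2\mu\rceil$, where the absolute constant $C_1\ge3$ is fixed below. Put $K=\lceil M/d\rceil$ and $k_i=7M-1-(i-1)d$ for $1\le i\le K$. The pairs $\{k_i,k_i+1\}$ are disjoint and lie in $[6M,7M]$.

*Phase II.* For $(z,z')\in\mathbb C^2$, consider the real functional
$$\omega_i=\operatorname{Re}\big(\bar z\,\Omega_{k_i}+\bar z'\,\Omega_{k_i+1}\big).$$
Requiring its coefficients on the deleted edges to vanish imposes three homogeneous linear conditions on four real unknowns. Choose a solution with $|z|^2+|z'|^2=1$. Then $\omega_i$ is a functional on the edges of $\mathcal R_M$, and $\omega_i(Bx)=\omega_i(\bar Bx)$. Set
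$$h_i=X_{k_i}(z)+X_{k_i+1}(z').$$

*Phase III.* Lemma 5(c,d) gives (H1) with an absolute constant $A$. We have $\omega_i(e)^2\le|\Omega_{k_i}(e)|^2+|\Omega_{k_i+1}(e)|^2$, where $e$ is extended by zero to the deleted edges. Thus Lemma 5(b) gives (H2). By Lemma 5(a,c,e),
$$\lambda_i\sum_{j>i}\|h_j\|_{\max}\le C\sum_{j>i}\Big(\frac{\Lambda_{k_j+1}}{\Lambda_{k_i}}\Big)^M\le C\sum_{s\ge1}\exp(-c(sd-1))\le C\exp(-cd).$$
This is at most $1/(8\mu)$ for all $\mu\ge1$ once $C_1$ is large enough, so (H3) holds. Since $K\ge c\sqrt n/\ln2\mu$, Lemma 4 completes the proof. ∎

**Remark 1.** Faster agents help very little. A noise gain of at most $W$ on $\mathcal R_M$ requires $2\mu\ge\exp(c\sqrt n/W^2)$.

**Remark 2.** The hidden displacements have size $\varepsilon\exp(\Theta(\sqrt n))$. The proof therefore needs $\varepsilon$ to be exponentially small in $\sqrt n$, relative to the edge lengths and to $\beta$. It also needs time-varying errors, and it gives no bound for constant mismatches.

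## 5. Extension to Nearly Degenerate Formations

Lemma 2 limits a regular formation to $O(\sqrt n)$ scales. Small angles remove this restriction.

**Theorem 2.** For every $\mu\ge1$ and infinitely many $n$, there is a minimally and infinitesimally rigid planar formation of $n$ agents at distinct positions with
$$\min\{\Gamma,\Gamma_{\rm rd}\}\ge c\sqrt{n/\ln n}.$$

*Proof.* We build a framework that applies a Hadamard transform to some of its edge errors and then amplifies each output by a different factor. Non-adjacent agents may coincide until the last step.

*Phase I (construction).* Let $p\ge1$, $K=2^{p+1}$ and $\varpi=\exp(\mathrm i\pi/4)$. Define acute angles $\psi_k$ by $\sin\psi_k=(200\mu)^{k-K-1}$ for $1\le k\le K$. Let $\chi>0$ be small.

- Two adjacent *base agents* $o_\pm$ are placed at $\pm2+\mathrm i\chi$.
- For $1\le t\le p+1$ and $a\in\{0,1\}^p$, a *gate* $(t,a)$ is placed at $(-1)^{a_1+\dots+a_p}\varpi^t$. For $t\ge2$, it is joined to $(t-1,a)$ and $(t-1,a')$, where $a'$ is $a$ with bit $t-1$ flipped.
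- Each gate $(1,a)$ is joined to two *input agents* of its own, placed at $\pm1$. Each input is joined to both base agents.
- Each gate $(p+1,a)$ is joined to two *output agents* of its own, placed at $\pm\varpi^{p+2}$.
- Output $k$ is also joined to an *anchor* of its own, which is joined to both base agents. The anchor is placed off the real axis, so that the two edges at output $k$ meet at the angle $\psi_k$.

In the order base, inputs, gates, anchors, outputs, each agent after the base is attached by two nonparallel edges. The framework is therefore minimally and infinitesimally rigid. It has $n=2+3K+(p+1)K/2$ agents, so $K\ge cn/\ln n$.

*Phase II (linear response).* If a displacement preserves the length of an edge to first order, both endpoints have the same component along it. Call this component the *signal* of the edge.

At a gate, the two incoming edges are perpendicular by Thales' theorem, and so are the two outgoing edges. The two pairs differ by a rotation through $\pi/4$. A gate thus acts on signals by an orthogonal matrix with entries $\pm1/\sqrt2$. Each input is linked to each output by exactly one forward path. Hence the $K$ input signals are mapped to the $K$ output signals by an orthogonal matrix $H$ with entries $\pm K^{-1/2}$.

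Let $Z_\chi e$ be the unique solution of $Bx=e$ in which $o_-$ is at rest and $o_+$ moves horizontally. Write $e_0$ for the entry of the base edge, and $e_{i\pm}$ for the entries of the edges from input $i$ to $o_\pm$. If this input is at $s=\pm1$, its displacement $(x_1,x_2)$ satisfies
$$\frac{(2+s)x_1-\chi x_2}{\sqrt{(2+s)^2+\chi^2}}=e_{i-},\qquad\frac{(2-s)(e_0-x_1)-\chi x_2}{\sqrt{(2-s)^2+\chi^2}}=e_{i+}.$$
As $\chi\to0$, we get $\chi x_1\to0$ and $\chi x_2\to\frac34(e_0-e_{i-}-e_{i+})$.

All other vertex additions stay nondegenerate, so $\chi Z_\chi$ tends to a limit $Z$. In the displacement $Ze$, the base agents and anchors are at rest, and all edges at gates and outputs keep their lengths. The input signals are
$$\xi_i(e)=c_i(e_0-e_{i-}-e_{i+}),\qquad|c_i|\in\{\tfrac34\sin\tfrac\pi8,\ \tfrac34\cos\tfrac\pi8\}\subset[\tfrac14,\tfrac34].$$
Output $k$ moves by $(H\xi(e))_k\,\nu_k/\sin\psi_k$, where $\nu_k$ is a unit normal to its anchor edge.

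*Phase III (the hypotheses).* Let $e^k$ be the edge vector supported on the entries $e_{i-}$ for which $\xi(e^k)$ is $\sqrt K$ times row $k$ of $H$. Then $\|e^k\|_\infty\le4$. Define
$$h_k=Z_\chi e^k,\qquad\omega_k(e)=\chi K^{-1/2}\sin\psi_k\ \nu_k^T(Z_\chi e)_{\text{output }k}.$$
As $\chi\to0$, we have $\omega_k(e)\to K^{-1/2}(H\xi(e))_k$. Hence $\omega_k(Bh_k)\to1$ and
$$\sum_k\omega_k(e)^2\to\|\xi(e)\|^2/K\le(9/4)^2\|e\|_\infty^2 .$$

In $Ze^k$, inputs move by at most $3$, gates move by at most $\sqrt K$, and output $k$ is the only output that moves. Thus $\lim\chi\|h_k\|_{\max}\le3\sqrt K/\sin\psi_k$.

The displacement $Z_\chi Bx$ differs from $x$ by a translation of size at most $\|x\|_{\max}$ and an infinitesimal rotation about $o_-$ of rate at most $\|x\|_{\max}/2$. The outputs lie within distance $4$ of $o_-$, so $\lambda_k\le4\chi K^{-1/2}\sin\psi_k$. Therefore
$$\limsup_{\chi\to0}\ \lambda_k\sum_{j>k}\|h_j\|_{\max}\le12\sum_{j>k}\frac{\sin\psi_k}{\sin\psi_j}<\frac1{8\mu}.$$

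Fix a small $\chi$ and normalize the $h_k$ so that $\omega_k(Bh_k)=1$. Then (H1)–(H3) hold with $A=5$, with slack in each inequality. Keeping the $\omega_k$ fixed and renormalizing the $h_k$, they survive a small perturbation that makes all positions distinct. Lemma 4 gives the result. ∎

**Remark 3.** Both lower bounds extend to $\mathbb R^3$. Take the planar data for the speed limit $2\mu$. Add one agent above an existing agent, at a height equal to the diameter of the formation, and join it to all others. Placing it first in the order turns a $\gamma$-regular framework into a $(\gamma/\sqrt2)$-regular one. Extend each $\omega_k$ by zero, and give $h_k$ vertical components that preserve the new edge lengths while the new agent stays at rest. This multiplies $\|h_k\|_{\max}$ by at most $\sqrt2$ and leaves $\lambda_k$ unchanged, so Lemma 4 applies with speed limit $\mu$.

## 6. Controller Design and Optimality of the Exponents

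### 6.1 A Multiscale Filter

Let $s_1<\dots<s_S$ be the powers of two for which $(s_k/2,s_k]$ contains a singular value of $B$. Let $P_k$ be the orthogonal projector onto the span of the corresponding left singular vectors. Let $F_k$ be the range of $\sum_{j>k}P_j$, so that $F_0=\mathbb R^l$ and $F_S=\{0\}$.

The norm $\|x\|_B=\|B^+x\|$ measures the displacement needed to change the edge lengths by $x$. It satisfies
$$\|x\|_B^2=\sum_k\|P_kx\|_B^2,\qquad\|P_kx\|_B\le\frac2{s_k}\|x\|,\qquad\Big\|\sum_{j\le k}P_jx\Big\|\le s_k\|x\|_B. \tag{10}$$

Given $V>0$, set
$$\zeta=\varepsilon\sqrt{\ln(2l)/S},\qquad\eta=\zeta/\varepsilon^2,\qquad T_k=\frac{\zeta}{2Vs_k}.$$
Then $\Phi(0)=S\zeta$.

The filter acts on a signal $\tilde y:\mathbb R\to\mathbb R^l$ that vanishes for $t\le0$. Start from $z^0=0$. For $k=1,\dots,S$ and $j\in\mathbb Z$, put
$$p_j^k=\arg\min\{\Phi(\tilde y(jT_k)-p):\ p\in z^{k-1}(jT_k)+F_{k-1}\}.$$
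Let $z^k$ be the piecewise linear function with $z^k((j+1)T_k)=p_j^k$. The output is $z=z^S$, and it vanishes for $t\le0$.

Each $T_k$ is a multiple of the sampling period $T_S$. Because the interpolation is delayed, the samples up to any sampling time determine $z$ until the next one.

**Lemma 6.** If $w:\mathbb R\to\mathbb R^l$ is $V$-Lipschitz for $\|\cdot\|_B$ and $\|\tilde y-w\|_\infty\le\varepsilon$ at all times, then
$$\|w-z\|_\infty\le2\varepsilon\sqrt{S\ln2l},\qquad\|\dot z\|_B\le17V\sqrt l\,S^{3/2}.$$

*Proof.* We show by induction that, for all $t$,
$$\min_{f\in F_k}\Phi(w(t)-z^k(t)-f)\le(S+k)\zeta. \tag{11}$$
For $k=0$ this follows from $\Phi(0)=S\zeta$. Assume it for $k-1$, and put $r_j=w(jT_k)-p_j^k$. Lemma 3 gives $\Phi(r_j)\le(S+k-\frac12)\zeta$.

For $t=(j+\theta)T_k$ with $0\le\theta\le1$, we have
$$w(t)-z^k(t)=(1-\theta)r_{j-1}+\theta r_j+v,$$
where $v=w(t)-(1-\theta)w((j-1)T_k)-\theta w(jT_k)$. Here
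$$\|v\|_B\le VT_k\big[(1-\theta)(1+\theta)+\theta^2\big]=VT_k.$$
By (10), the component of $v$ orthogonal to $F_k$ has Euclidean norm at most $\zeta/2$. Convexity and the Lipschitz property of $\Phi$ give (11). The case $k=S$ is the first claim.

Since $\|r_j\|\le2\sqrt l\,S\zeta$, (10) also gives
$$\|P_k(p_j^k-p_{j-1}^k)\|_B\le VT_k+8\sqrt l\,S\zeta/s_k\le17V\sqrt l\,S\,T_k .$$
For $i<k$, we have $P_ip_j^k=P_iz^{k-1}(jT_k)$, and sampling followed by interpolation does not increase a Lipschitz constant. Hence $\|P_k\dot z\|_B\le17V\sqrt l\,S$ for every $k$. The first identity in (10) gives the second claim. ∎

### 6.2 The Control Law

Fix a convergence rate $a>0$, take $V=2\sqrt n$, and feed the filter with
$$\tilde y(t)=y(t)-\exp(-at)y(0)+z(t),\qquad t\ge0.$$
At each sampling time, choose an orthogonal matrix $Q$ that minimizes the maximum of $\|\hat b_{ij}-Qb_{ij}(q^*)\|$ over the edges. Until the next sampling time, apply
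$$u=-(I_n\otimes Q)B^+\dot z. \tag{12}$$

**Theorem 3.** Let $\mathcal F^*$ be minimally and infinitesimally rigid with $S$ scales, and let $\mu\ge60nS^{3/2}$. There is $\vartheta>0$, depending on $\mathcal F^*$ and $a$, with the following property. If $\varepsilon$, $\beta$ and $\mathrm{dist}(q(0),\mathrm{Iso}(\mathcal F^*))$ are at most $\vartheta$, then (12) ensures $\|u\|_{\max}\le\mu$, $q\in\mathcal U$ and
$$\|e(t)-\exp(-at)y(0)\|_\infty\le2\varepsilon\sqrt{S\ln2l}\qquad(t\ge0).$$
In particular, $\Gamma\le2\sqrt{S\ln2l}$.

*Proof.* Put $w(t)=e(t)-\exp(-at)y(0)+z(t)$ for $t\ge0$, and $w(t)=w(0)$ for $t<0$. Then $\|\tilde y-w\|_\infty\le\varepsilon$ at all times. We show by induction over the sampling times $t'$ that $q\in\mathcal U$ on $[0,t']$ and that $w$ is $V$-Lipschitz up to $t'$. Both statements hold at $t'=0$.

Apply Lemma 6 to $w$ and $\tilde y$ held constant after $t'$. This does not alter $z$ up to $t'+T_S$. We obtain $e(t')=O(\vartheta)$, and on the next sampling interval
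$$\|u\|_{\max}\le\|\dot z\|_B\le34\sqrt{nl}\,S^{3/2}\le60nS^{3/2}.$$
By Lemma 1, and since $T_S=O(\varepsilon)$, the configuration stays within $O(\vartheta)$ of a fixed congruent copy of $q^*$ on this interval. So it remains in $\mathcal U$ when $\vartheta$ is small.

The choice of $Q$ then gives $b_{ij}(q)=Qb_{ij}(q^*)+O(\vartheta)$, and hence $B(q)=B(I_n\otimes Q^T)+O(\vartheta)$. Substituting (12) into $\dot e=B(q)(u+\delta)$ yields
$$\dot w=B(I_n\otimes Q^T)\delta+O(\vartheta).$$
Thus $\|\dot w\|_B\le\sqrt n+O(\vartheta)\le V$. The implied constants do not depend on $t'$, so the induction closes. Lemma 6 now gives the error bound for all time. ∎

**Corollary 1.** Let $\mu=n^3$, with $n$ sufficiently large.

1. Every $1/2$-regular formation has $\Gamma\le Cn^{1/4}\sqrt{\ln n}$, while the ring formations have $\Gamma\ge cn^{1/4}/\sqrt{\ln n}$.
2. Every minimally and infinitesimally rigid formation has $\Gamma\le C\sqrt{n\ln n}$, while the formations of Theorem 2 have $\Gamma\ge c\sqrt{n/\ln n}$.

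*Proof.* Since $S\le3n$, Theorem 3 applies. Combine it with Lemma 2 and Theorems 1 and 2, noting that the values of $n$ in Theorem 2 do not depend on $\mu$. ∎

### 6.3 Comparison with Edgewise Laws

**Theorem 4.** For every minimally and infinitesimally rigid formation and every $\mu\ge1$,
$$\Gamma_{\rm ew}\ge\frac1{\mu\sqrt l\,\sigma_{\min}}-1 .$$
In particular, $\Gamma_{\rm ew}\ge c\,2^{\sqrt n/8}/(n\mu)-1$ on $\mathcal R_M$ for large $M$.

*Proof.* Suppose that a law (3) holds a width $\rho=O(\varepsilon)$. As in Lemma 4, run it without disturbances or errors until $t_0$, and arrange that $q(t_0)=q^*+O(\varepsilon)$.

Write $\sigma=\sigma_{\min}$, and choose unit vectors $v,f$ with $Bv=\sigma f$ and $B^Tf=\sigma v$. For $s\in[-1,1]$, continue on $[t_0,t_0+\sqrt\varepsilon]$ with the disturbance $sv$ and no errors. Denote the resulting signals by $q^s,e^s,g^s$. They depend continuously on $s$.

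Fix a time $t$ and an edge $ij$. Every number $x$ between $e_{ij}^{-1}(t)$ and $e_{ij}^{1}(t)$ equals $e_{ij}^s(t)$ for some $s$. In that execution, the range error of this single edge may jump at time $t$ to any value in $[-\varepsilon,\varepsilon]$. The speed limit of agent $i$ therefore forces $g_{ij}(t,\cdot)$ to vary by at most $2\mu$ on $[x-\varepsilon,x+\varepsilon]$. The numbers $x$ fill an interval of length at most $2\rho$, so
$$\|g^{1}(t)-g^{-1}(t)\|_\infty\le2\mu(\rho/\varepsilon+1). \tag{13}$$

On the other hand, $B(q^s)=B+O(\sqrt\varepsilon)$, and $g^s=O(1)$ because the input is bounded. Hence
$$\frac{d}{dt}f^T(e^{1}-e^{-1})=2\sigma-\sigma^2f^T(g^{1}-g^{-1})+O(\sqrt\varepsilon).$$
The time average of the left side is $O(\rho/\sqrt\varepsilon)=O(\sqrt\varepsilon)$. With (13), this gives
$$2\sigma\le2\sigma^2\sqrt l\,\mu(\rho/\varepsilon+1)+O(\sqrt\varepsilon),$$
which proves the first claim.

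On $\mathcal R_M$, regard $\omega_1$ from the proof of Theorem 1 as a vector. Condition (H1) gives $\|\omega_1\|\ge c/\sqrt l$, while $\|B^T\omega_1\|\le\lambda_1\le C2^{-M}$. Thus $\sigma_{\min}\le C\sqrt l\,2^{-M}$. Since $l\le2n$ and $M\ge\sqrt n/8$, the second claim follows. ∎

**Remark 4.** In Theorem 4 the law (3) must itself respect the speed limit. Laws whose outputs are clipped agent by agent are not of this form. When they are driven by the readings (2) with $\beta>0$, Theorems 1 and 2 still apply to them.

## 7. Conclusion

Under a speed limit and small time-varying range errors, the steady-state bounds of [4] cannot be kept proportional to the sensor accuracy uniformly in the number of agents. On the ring formations with $\mu=n^3$, edgewise laws have a noise gain that is at least exponential in $\sqrt n$. A centralized controller with memory lowers the gain to $n^{1/4}$ up to logarithmic factors, and no controller achieves a smaller exponent. Over all minimally and infinitesimally rigid formations, the corresponding exponent is $1/2$.

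The lower bounds hold for every speed limit, but their exponents are shown to be optimal only when the limit is a sufficiently large power of $n$. It remains open whether the same exponents are attainable at constant speed or by decentralized laws, and whether the logarithmic gaps can be closed.
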